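\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]
\noindent\textbf{#1:}}{\hfill$\Box$\par\end{trivlist}}

\begin{document}

\title{How Much of a Universal Rank List\\ Can Be Forgotten?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A universal vocabulary is a fixed list of strings such that pointers
  to the list compress every stationary ergodic source over a finite
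  alphabet to its entropy rate. D\k{e}bowski showed that the rank list
  of any universal distribution has this property. We ask how much of
  such a list can be forgotten. Keep the string of rank $r$
  independently with a nonincreasing probability $\rho(r)$. We find
  three thresholds. First, the remaining list is almost surely
  universal if and only if $\sum_r\rho(r)/r=\infty$. Second, it almost
  surely attains the entropy rate of a given source of positive
  entropy rate if and only if $\sum_r\rho(r)(\log r)/r=\infty$.
  Third, it almost surely does so for at least one such source if and
  only if $\sum_r\rho(r)/r^s=\infty$ for all $s<1$. The proofs rest on
  two general results: a characterization of the sources whose entropy
  rate is attained by an arbitrary vocabulary, and a Borel--Cantelli
  lemma for independently chosen strings that holds for all stationary
  measures simultaneously.
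\end{abstract}

\section{Introduction}
\label{secIntro}

A grammar-based code transmits a vocabulary of strings and then spells
the input with pointers to that vocabulary \cite{KiefferYang}.
D\k{e}bowski \cite[Section 4]{Debowski} studied what happens when the
vocabulary is infinite and fixed in advance. He called it adapted to a
source if the pointers alone achieve the entropy rate, and universal
if it is adapted to all stationary ergodic sources. His examples are
rank lists, which enumerate strings by decreasing probability under a
universal distribution. They are universal because of the harmonic
bound: the $r$-th largest probability is at most $1/r$.

A rank list is a catalog of the patterns of all possible sources.
Source-independent dictionaries are also known from variable-to-fixed
coding \cite{Lawrence,TjalkensWillems}, where they are designed so
that some entry matches at every position. It is natural to ask
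whether such completeness is needed. \emph{How many entries of a
  universal rank list can be lost at random before it stops being
  universal?} Random loss is the idealized form of a standard way to
save memory, namely, storing only the strings whose hash values fall
in a small range \cite{Manber}.

The difficulty is that there are uncountably many sources, and a
source may be chosen after the loss so as to exploit it. A similar gap
separates covering a given point of a circle by random arcs from
covering the whole circle \cite{Dvoretzky,Shepp}. The closest work on
strings known to us is McGoff's \cite{McGoff}. He forbids the strings
of a single length independently with a fixed probability, and finds
the limiting entropy and probability of emptiness of the resulting
subshift. Our question involves all lengths at once, with
probabilities that tend to zero.

We answer the question for retention probabilities that do not
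increase with the rank. The results fall into three groups.
\begin{itemize}
\item In Section \ref{secAdapted}, we characterize adapted
  vocabularies. A vocabulary is adapted to a stationary ergodic source
  with entropy rate $h$ if and only if, for each $\eta>h$, almost
  surely each position of the text lies inside arbitrarily long
  entries $u$ of rank at most $2^{\eta|u|}$. This replaces the
  sufficient condition of \cite{Debowski} with a necessary and
  sufficient one.

\item In Section \ref{secRandom}, we consider a random set $W$ that
  contains each string $u$ independently with an arbitrary probability
  $p(u)$. Outside a single null event, the following holds for every
  stationary process: almost surely, infinitely many prefixes $X_1^k$
  belong to $W$ exactly when $\sum_k p(X_1^k)=\infty$. This is the
  main technical step.

\item In Section \ref{secThinned}, we keep the $r$-th entry of a
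  universal rank list independently with a nonincreasing probability
  $\rho(r)$. Each property on the left holds almost surely under the
  condition on the right, and fails almost surely otherwise.
  \begin{center}
    \small
    \begin{tabular}{l|l}
      The remaining list is adapted to & Condition\\
      \hline
      all stationary ergodic sources
      & $\sum_r\rho(r)/r=\infty$\\
      a given such source with $h>0$
      & $\sum_r\rho(r)(\log r)/r=\infty$\\
      some such source with $h>0$
      & $\sum_r\rho(r)/r^s=\infty$ for all $s<1$
    \end{tabular}
  \end{center}
  Thus universality survives exactly when the harmonic series,
  restricted to the surviving ranks, still diverges.
\end{itemize}
Section \ref{secConclusion} contains closing remarks. Appendix
\ref{secNested} recalls a standard construction of sources from nested
families of blocks.

\section{Adapted vocabularies}
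\label{secAdapted}

In this section, we reduce adaptedness to a covering property. Section
\ref{secWrapped} recalls the setting of \cite{Debowski}. Section
\ref{secCovering} proves the criterion.

\subsection{Wrapped codes}
\label{secWrapped}

Let $\X$ be a finite alphabet of $m\ge 2$ letters, disjoint from
$\{0\}\cup\N$. We write $|u|$ for the length of a string,
$x_i^j:=x_ix_{i+1}\ldots x_j$, and $\log$ for the binary logarithm.
A \emph{source} is a stationary ergodic probability measure $\mu$ on
$\X^{\mathbb{Z}}$. The coordinate process is $(X_i)_{i\in\mathbb{Z}}$,
the expectation is $\E_\mu$, and the entropy rate is $h_\mu$. We put
$\mu(u):=\mu(X_1^{|u|}=u)$.

We fix a proper code $\psi$ in the sense of \cite{Debowski}. It is a
binary prefix-free code on $\X\cup\{0\}\cup\N$ in which the letters
and the comma $0$ have a common length $c_1$, whereas $|\psi(r)|$ is
nondecreasing on $\N$ and
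\begin{align}
  \label{Pointer}
  \log r\le|\psi(r)|\le\log r+2\log(\log r+1)+c_2.
\end{align}
The upper bound is assumed. The lower bound follows from the Kraft
inequality and the harmonic bound.

\begin{definition}[wrapped code]
  A vocabulary $S$ is a finite or infinite list $S(1),S(2),\ldots$ of
  strings over $\X$. A primary rule for a string $u$ is a sequence
  $P=(r_1,\ldots,r_l)$ of letters and indices that turns into $u$ when
  each index $r$ is replaced with $S(r)$. We put $|P|:=l$ and
  $\|P\|:=c_1+\sum_{i=1}^l|\psi(r_i)|$. The wrapped code transmits a
  primary rule $\Pi(u|S)$ that minimizes $\|P\|$.
\end{definition}
\emph{Remark:} Entries in \cite{Debowski} may refer to earlier
entries. The wrapped code depends only on their expansions, so this
case is included.

By subadditivity and the source coding inequality, we have
\begin{align}
  \label{Rate}
  h_\mu(S):=\lim_{n\to\infty}\frac{\E_\mu\|\Pi(X_1^n|S)\|}{n}\ge h_\mu,
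\end{align}
see \cite[Section 4.1]{Debowski}.
\begin{definition}[adapted and universal vocabularies]
  A vocabulary $S$ is adapted to a source $\mu$ if $h_\mu(S)=h_\mu$.
  It is universal if it is adapted to all sources.
\end{definition}

\subsection{Covering criterion}
\label{secCovering}

For a set of strings $D$, let $C_K(D)$ be the event that $X_i^j\in D$
for some $i\le 0\le j$ with $j-i+1\ge K$. Put
$C(D):=\bigcap_K C_K(D)$.
\begin{definition}[covering]
  A set $D$ covers a source $\mu$ if $\mu(C(D))=1$.
\end{definition}

\begin{lemma}
  \label{lemZeroOne}
  If $D$ does not cover $\mu$ then $\mu(C(D))=0$. Consequently, a
  finite union of sets that do not cover $\mu$ does not cover $\mu$.
\end{lemma}
\begin{proof}
  The positions lying in occurrences of strings from $D$ of length at
  least $K$ form a union of intervals of length at least $K$. The
  boundary of such a set has upper density at most $2/K$. By the
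  ergodic theorem, $C_K(D)$ differs from its shift by a set of measure
  at most $2/K$. Hence $C(D)$ is invariant up to a null set and has
  measure $0$ or $1$. Finally, $C(D\cup D')=C(D)\cup C(D')$.
\end{proof}

For $\eta>0$, define the set of \emph{$\eta$-cheap} entries of $S$ as
\begin{align}
  D_\eta(S):=\{S(r):\log r\le\eta|S(r)|\}.
\end{align}
The next lemma converts a cover into a parsing. It is a Vitali-type
argument in the manner of Ornstein and Weiss \cite{OrnsteinWeiss}, see
also \cite{Shields}.
\begin{lemma}
  \label{lemPacking}
  If $D_\eta(S)$ covers $\mu$ then $h_\mu(S)\le\eta$.
\end{lemma}
\begin{proof}
  Fix $\eps>0$. By (\ref{Pointer}), there is $K$ such that each
  $\eta$-cheap string $u$ with $|u|\ge K$ has a pointer of length at
  most $(\eta+\eps)|u|$. Call a family of disjoint occurrences of such
  strings a packing. Let $F(x)$ be the least number of positions of
  $x$ left free by a packing. Since $F(xy)\le F(x)+F(y)$, the limit
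  $\tau:=\lim_n\E_\mu F(X_1^n)/n$ exists. Writing the free positions
  as letters gives $h_\mu(S)\le\eta+\eps+c_1\tau$. It suffices to show
  $\tau=0$.

  Fix $b\in\N$ and $L\ge K$, and let $n$ be a multiple of $b$. Cut
  $X_1^n$ into blocks of length $b$ and pack each block optimally. Let
  $B$ be the set of free positions. Next, consider all occurrences in
  $X_1^n$ of $\eta$-cheap strings of length at least $L$. Let $U$ be
  the set of positions of $X_1^n$ outside their union. Since
  $\mu(C_L(D_\eta(S)))=1$, we have $\E_\mu\#U=o(n)$.

  Take a minimal subfamily of these occurrences with the same union,
  ordered by left endpoints. Its odd members are disjoint and so are
  its even members. One of these two families contains at least half
  of $B\setminus U$. Add that family to the packing and discard the
  old occurrences that meet it. There are at most $n/L$ new
  occurrences, and each of them frees at most $2b$ positions. Hence
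  $F(X_1^n)\le\#B/2+\#U+2bn/L$, which yields
  \begin{align}
    \tau\le\frac{\E_\mu F(X_1^b)}{2b}+\frac{2b}{L}.
  \end{align}
  Letting $L\to\infty$ and then $b\to\infty$, we obtain
  $\tau\le\tau/2$.
\end{proof}

This gives a version of the familiar counting bound for entropy.
\begin{lemma}
  \label{lemThin}
  Let $0\le\beta<h_\mu$. If $\#(D\cap\X^k)\le 2^{\beta k}$ for all
  large $k$ then $D$ does not cover $\mu$.
\end{lemma}
\begin{proof}
  Let $S$ list $D$ by length and let $\beta<\eta<h_\mu$. All but
  finitely many entries are $\eta$-cheap. If $D$ covered $\mu$, Lemma
  \ref{lemPacking} would contradict (\ref{Rate}).
\end{proof}

\begin{theorem}[covering criterion]
  \label{theoCriterion}
  A vocabulary $S$ is adapted to a source $\mu$ if and only if
  $D_\eta(S)$ covers $\mu$ for every $\eta>h_\mu$.
\end{theorem}
\begin{proof}
  Sufficiency follows from Lemma \ref{lemPacking}. Conversely, let $S$
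  be adapted and write $\Pi_n:=\Pi(X_1^n|S)$. We first show that
  $\Pi_n$ has few symbols. Since the comma has its own code word, we
  have $\kappa:=\sum_{r\in\X\cup\N}2^{-|\psi(r)|}<1$. Choose
  $\delta>0$ with $2^\delta\kappa<1$. Summing over all primary rules,
  we obtain
  \begin{align}
    \sum_P 2^{-\|P\|+\delta|P|}\le
    \sum_{l\ge 0}(2^\delta\kappa)^l=:Z<\infty.
  \end{align}
  Distinct strings have distinct primary rules, so the source coding
  inequality yields
  $\E_\mu(\|\Pi_n\|-\delta|\Pi_n|)\ge nh_\mu-\log Z$. Adaptedness now
  implies $\E_\mu|\Pi_n|=o(n)$.

  Fix $\eta>h_\mu$ and $K\ge 2$. The symbols of $\Pi_n$ that stand for
  fewer than $K$ letters produce $o(n)$ positions in expectation. The
  other symbols that stand for $\eta$-cheap strings produce at most
  $n\mu(C_K(D_\eta(S)))$ positions in expectation. By (\ref{Pointer}),
  all remaining symbols cost at least $\eta$ bits per position. Thus
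  \begin{align}
    h_\mu=h_\mu(S)\ge\eta\,[1-\mu(C_K(D_\eta(S)))].
  \end{align}
  Letting $K\to\infty$ gives $\mu(C(D_\eta(S)))>0$, and Lemma
  \ref{lemZeroOne} applies.
\end{proof}

\section{Random sets of strings}
\label{secRandom}

In this section, $W$ is a random set that contains each nonempty
string $u$ independently with a probability $p(u)\in[0,1]$. We write
$\xi(u):=\mathbf{1}\{u\in W\}$. The symbols $\Pr$ and $\E$, and the
unqualified words ``almost surely'', refer to the choice of $W$.
Section \ref{secMaximal} bounds how strongly a stationary measure can
correlate with $W$. Section \ref{secBC} derives the Borel--Cantelli
lemma.

\subsection{Maximal inequality}
\label{secMaximal}

The point of the following bound is that it does not depend on $N$.
\begin{theorem}[maximal inequality]
  \label{theoMaximal}
  For each nonempty string $u$, let $\sigma(u)$ be a real function of
  the variables $\xi(u_1^k)$, $1\le k\le|u|$, such that
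  \begin{align}
    \label{Fair}
    \E\big[2^{\sigma(u)}\,\big|\,\xi(v):v\neq u\big]\le 1.
  \end{align}
  Then for every $N$, with $\mu$ ranging over all stationary
  probability measures,
  \begin{align}
    \E\sup_\mu\sum_{1\le|u|\le N}\mu(u)\sigma(u)\le 10\log m+4.
  \end{align}
\end{theorem}
\emph{Remark:} The idea is that a text on which the scores $\sigma$
are large can be compressed by someone who knows $W$. The savings from
different scales add up, and they cannot exceed $\log m$ bits per
letter. This telescoping is akin to Tao's entropy decrement argument
\cite{Tao}. To handle repetitive texts, we define the scale of a
string by its period rather than by its length.

\begin{proof}
  We may put $\sigma(u):=0$ for $|u|>N$. A number $q\ge 1$ is a period
  of $u$ if $u_i=u_{i+q}$ for $1\le i\le|u|-q$. Let $\per(u)\le|u|$ be
  the least period. We say that $u$ has \emph{class} $j\ge 0$ if
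  $2^j\le\per(u)<2^{j+1}$. The class of a prefix of $u$ is at most the
  class of $u$. Let $\cF_j$ be generated by the variables $\xi(u)$ of
  classes at most $j$, with $\cF_{-1}$ trivial.

  \emph{Step 1: strings of one class.} Fix $j$ and put $n:=2^j$. For a
  sequence $x=x_1x_2\ldots$, let $U_j(x)$ be the set of strings of
  class $j$ that occur in $x$ starting at one of the positions
  $1,\ldots,n$. Each of them starts at exactly one such position,
  since two starts would give a period smaller than $n$. Hence every
  stationary $\mu$ satisfies
  \begin{align}
    \label{Transport}
    \sum_{u\text{ of class }j}\mu(u)\sigma(u)
    =2^{-j}\,\E_\mu\sum_{u\in U_j(X_1^\infty)}\sigma(u).
  \end{align}

  For $w\in\X^{5n}$, put $q_0:=\per(w_{n+1}^{5n})$. Extend $w$ to an
  infinite sequence $\bar w$ by $\bar w_i:=\bar w_{i-q_0}$ for $i>5n$.
  List $U_j(\bar w)$ in the order of the positions at which these
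  occurrences end, breaking ties arbitrarily. We claim that if $x$
  begins with $w$ then $U_j(x)$ is an initial segment of this list.

  Let $u=x_s^t$ have class $j$, where $s\le n$ and $t>5n$. Put
  $q:=\per(u)<2n$. The string $w_{n+1}^{5n}$ has periods $q_0\le q$
  and length $4n\ge q_0+q$. By the Fine--Wilf theorem \cite{FineWilf},
  such a string also has period $\gcd(q_0,q)$, so $q_0$ divides $q$.
  Thus $x_{n+1}^t$ and $\bar w_{n+1}^t$ both have period $q$ and agree
  in their first $4n$ letters. Therefore $x_1^t=\bar w_1^t$. This
  equality is trivial for $t\le 5n$. So $U_j(x)$ consists exactly of
  the members of $U_j(\bar w)$ that end within the common prefix of
  $x$ and $\bar w$, as claimed.

  \emph{Step 2: the gain of a block.} Let $T_l$ be the sum of $\sigma$
  over the first $l$ members of the list, and put
  $G_j(w):=\max_{l\ge 0}T_l\ge 0$. This variable is
  $\cF_j$-measurable. By Step 1 and (\ref{Transport}),
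  \begin{align}
    \label{Gain}
    \sum_{u\text{ of class }j}\mu(u)\sigma(u)
    \le g_j(\mu):=2^{-j}\,\E_\mu G_j(X_1^{5\cdot 2^j}).
  \end{align}
  The listed strings are distinct. A proper nonempty prefix of a
  listed string either has a lower class or is listed earlier. Hence,
  by (\ref{Fair}), the sequence $2^{T_l}$ is a nonnegative
  supermartingale starting at $1$, conditionally on $\cF_{j-1}$.
  Ville's maximal inequality gives
  $\Pr(2^{G_j(w)}\ge y\,|\,\cF_{j-1})\le 1/y$. Consequently,
  \begin{align}
    \label{Moment}
    \E\big[2^{G_j(w)/2}\,\big|\,\cF_{j-1}\big]
    \le 1+\int_1^\infty\frac{dy}{y^2}=2.
  \end{align}

  \emph{Step 3: summing the gains.} We define random probability
  distributions $\pi_j$ and $\pi_j'$ on strings of length
  $5\cdot 2^j$. Let $\pi_0$ be uniform and put
  \begin{align}
    \pi_j'(w)&:=\frac{\pi_j(w)2^{G_j(w)/2}}{Z_j},
    &
    \pi_{j+1}(ww')&:=\pi_j'(w)\pi_j'(w'),
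  \end{align}
  where $Z_j\ge 1$ is the normalizing constant. Since $\pi_j$ is
  $\cF_{j-1}$-measurable, (\ref{Moment}) gives $\E Z_j\le 2$, so
  $\E\log Z_j\le 1$.

  For a stationary $\mu$, let
  $a_j:=2^{-j}\E_\mu[-\log\pi_j(X_1^{5\cdot 2^j})]\ge 0$. We have
  $a_0=5\log m$. The two halves of a block have the same distribution,
  so
  \begin{align}
    a_{j+1}=a_j-\tfrac12 g_j(\mu)+2^{-j}\log Z_j.
  \end{align}
  Summing over $j$ and using (\ref{Gain}), we obtain
  \begin{align}
    \sum_u\mu(u)\sigma(u)\le\sum_{j\ge 0}g_j(\mu)
    \le 10\log m+2\sum_{j\ge 0}2^{-j}\log Z_j.
  \end{align}
  The right-hand side does not depend on $\mu$, and its expectation is
  at most $10\log m+4$.
\end{proof}

\subsection{Simultaneous Borel--Cantelli lemma}
\label{secBC}

For a fixed measure, the next statement follows from the classical
Borel--Cantelli lemmas and Fubini's theorem. Here the measure may
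depend on $W$.
\begin{theorem}[simultaneous Borel--Cantelli lemma]
  \label{theoBC}
  Almost surely, for every stationary probability measure $\mu$, we
  have
  \begin{align}
    X_1^k\in W\text{ for infinitely many }k
    \iff\sum_{k\ge 1}p(X_1^k)=\infty
    \qquad\mu\text{-a.s.}
  \end{align}
\end{theorem}
\emph{Remark:} Stationarity is essential. For a constant
$p\in(0,1-1/m)$, the strings with no prefix in $W$ form a
supercritical branching tree, so with positive probability some
infinite sequence has no prefix in $W$. The behavior of individual
sequences in such models is studied in \cite{FanKahane}.

\begin{proof}
  Fix $K\in\N$. Let $t(u):=1$ if $|u|\ge K$ and no proper prefix of
  $u$ of length at least $K$ lies in $W$. Let $t(u):=0$ otherwise.
  Since $2^{p/2}(1-p/2)\le 1$, the scores
  $\sigma(u):=t(u)[p(u)/2-\xi(u)]$ satisfy (\ref{Fair}). The strings
  with $t(u)\xi(u)=1$ form a prefix-free set, so
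  $\sum_u\mu(u)t(u)\xi(u)\le 1$. Theorem \ref{theoMaximal} and
  monotone convergence in $N$ yield
  \begin{align}
    \E\sup_\mu\E_\mu\sum_{k\ge 1}t(X_1^k)p(X_1^k)\le 20\log m+10.
  \end{align}
  So the supremum is almost surely finite. In that case, for every
  $\mu$, the series $\sum_kp(X_1^k)$ converges $\mu$-a.s.\ on the
  event that $X_1^k\notin W$ for all $k\ge K$.

  For the other implication, let
  $t'(u):=\mathbf{1}\{\sum_{k=1}^{|u|}p(u_1^k)\le K\}$. Since
  $4^{-p}(1+p)\le 1$, the scores $\sigma(u):=t'(u)[\xi(u)-2p(u)]$
  satisfy (\ref{Fair}). We have $\sum_u\mu(u)t'(u)p(u)\le K$, so
  \begin{align}
    \E\sup_\mu\E_\mu\sum_{k\ge 1}t'(X_1^k)\xi(X_1^k)\le 10\log m+4+2K.
  \end{align}
  When this supremum is finite, for every $\mu$ only finitely many
  prefixes lie in $W$, $\mu$-a.s.\ on the event $\sum_kp(X_1^k)\le K$.
  Taking all $K\in\N$ completes the proof.
\end{proof}

We note a counterpart, for strings of all lengths, of the emptiness
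problem considered in \cite{McGoff}.
\begin{corollary}
  Let $p(u)=p_{|u|}<1$ depend only on the length. Then almost surely
  every sequence in $\X^{\mathbb{Z}}$ has a substring in $W$ if and
  only if $\sum_kp_k=\infty$.
\end{corollary}
\begin{proof}
  The sequences avoiding $W$ form a closed shift-invariant set. If
  nonempty, it carries a stationary measure, which Theorem
  \ref{theoBC} excludes when the series diverges. When it converges, a
  constant sequence avoids $W$ with probability $\prod_k(1-p_k)>0$.
\end{proof}

\section{Thinned vocabularies}
\label{secThinned}

Now we turn to the three thresholds. Sections \ref{secAll} and
\ref{secExceptional} treat universality. Section \ref{secGiven} treats
a source given in advance. Section \ref{secSome} treats a source
chosen to suit the vocabulary.

A function $Q:\X^*\to[0,1]$ with $\sum_uQ(u)\le 1$ is a universal
distribution if, for every source $\mu$, the ratio $-k^{-1}\log Q(X_1^k)$
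tends to $h_\mu$ both $\mu$-a.s.\ and in expectation. Let $S$ be its
rank list. That is, $S$ contains each nonempty string with $Q(u)>0$
once, in the order of nonincreasing $Q$. Let $R(u)$ be the rank of $u$
in $S$, with $R(u):=\infty$ for unlisted strings. The harmonic bound
gives $R(u)\le 1/Q(u)$ \cite[Section 4.3]{Debowski}, so
\begin{align}
  \label{Rank}
  \limsup_{k\to\infty}\frac{\log R(X_1^k)}{k}\le h_\mu
  \quad\mu\text{-a.s., for every source }\mu.
\end{align}
We use only (\ref{Rank}) and the absence of repetitions in $S$.

\begin{definition}[thinned vocabulary]
  Let $\rho:[1,\infty]\to[0,1]$ be nonincreasing, with
  $\rho(\infty)=0$. Let $A$ contain each $r\in\N$ independently with
  probability $\rho(r)$. The thinned vocabulary $S_A$ lists the
  strings $S(r)$, $r\in A$, in their original order and numbers them
  consecutively.
\end{definition}
The rank list $S$ and the function $\rho$ are fixed from now on. The
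set of \emph{kept} strings $W:=\{S(r):r\in A\}$ is of the form studied
in Section \ref{secRandom}, with $p(u)=\rho(R(u))$.

We will use three observations repeatedly. First, renumbering does not
increase ranks, so a kept string with $R(u)\le 2^{\eta|u|}$ belongs to
$D_\eta(S_A)$. Second, by Theorem \ref{theoCriterion}, $S_A$ is not
adapted to a source that $W$ does not cover. Third, grouping the ranks
between $2^{\eta k}$ and $2^{\eta(k+1)}$ shows that for all $\eta>0$
and $i\in\{0,1\}$,
\begin{align}
  \label{Condensation}
  \sum_r\frac{\rho(r)(\log r)^i}{r}=\infty
  \iff\sum_kk^i\rho(2^{\eta k})=\infty.
\end{align}

\subsection{Universality}
\label{secAll}

\begin{theorem}
  \label{theoUniversal}
  If $\sum_r\rho(r)/r=\infty$ then $S_A$ is almost surely universal.
\end{theorem}
\emph{Remark:} By Kolmogorov's three-series theorem, the hypothesis is
equivalent to $\sum_{r\in A}1/r=\infty$ almost surely. Randomness
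matters here. Deleting all powers of one letter destroys adaptedness
to a constant source, yet for some letter the reciprocals of the
remaining ranks have an infinite sum.

\begin{proof}
  Fix a set $W$ for which the conclusion of Theorem \ref{theoBC}
  holds. Take any source $\mu$ and $\eta>h_\mu$. By (\ref{Rank}), we
  have $R(X_1^k)\le 2^{\eta k}$ for all large $k$, $\mu$-a.s. Then
  $\sum_k\rho(R(X_1^k))=\infty$ by (\ref{Condensation}). Hence
  infinitely many prefixes $X_1^k$ belong to $D_\eta(S_A)$,
  $\mu$-a.s. By stationarity, this set covers $\mu$, and Theorem
  \ref{theoCriterion} applies.
\end{proof}

\subsection{Exceptional sources}
\label{secExceptional}

When the series converges, universality fails, and not only for
degenerate sources. It fails arbitrarily close to any given source of
positive entropy rate.
\begin{theorem}
  \label{theoExceptional}
  Let $\sum_r\rho(r)/r<\infty$ and let $\nu$ be a source with
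  $h_\nu>0$. Almost surely, there exist sources $\mu_1,\mu_2,\ldots$
  such that $\mu_i\to\nu$ weakly, $h_{\mu_i}\to h_\nu$, and $S_A$ is
  adapted to none of them.
\end{theorem}

We will build these sources by alternately concatenating blocks and
discarding the unwanted ones. Downarowicz and Serafin
\cite{DownarowiczSerafin} used this scheme to construct subshifts
uncorrelated with a given sequence. Its last step is the following
standard fact, proved in Appendix \ref{secNested}.
\begin{lemma}
  \label{lemNested}
  Let $\cL_j\subset\X^{n_j}$ be nonempty sets such that each string in
  $\cL_{j+1}$ is a concatenation of strings from $\cL_j$. There is a
  source $\mu$ with $h_\mu\ge\inf_jn_j^{-1}\log\#\cL_j$ whose
  realization is, $\mu$-a.s.\ and for every $j$, a concatenation of
  strings from $\cL_j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theoExceptional}]
  Put $h:=h_\nu$ and $\gamma:=h/5$, and fix $\eps\in(0,h/2)$. We will
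  show that almost surely there is a source $\mu$ not covered by $W$
  such that
  \begin{align}
    \label{Close}
    h_\mu\ge h-\eps,
    \qquad
    |\mu(u)-\nu(u)|\le\eps\text{ for }|u|\le 1/\eps.
  \end{align}
  The theorem then follows by letting $\eps\to 0$ along a sequence,
  since the entropy rate is upper semicontinuous.

  \emph{Step 1: parameters.} Put
  $p_j:=\max\{\rho(2^{\gamma 2^j}),4^{-j}\}$. This sequence is
  nonincreasing, and $\sum_j2^jp_j<\infty$ by (\ref{Condensation}) and
  Cauchy condensation. We consider only $j\ge J$, where $J$ is large.
  Let $n_j$ be the largest power of two not exceeding $\gamma/(8p_j)$.
  Then $n_j$ divides $n_{j+1}$, and
  \begin{align}
    \label{Lengths}
    n_j\le\gamma 4^j,
    \qquad
    \sum_j\frac{2^j}{n_j}<\infty.
  \end{align}
  We say that $u$ has \emph{level} $j$ if $2^j<|u|\le 2^{j+1}$. A
  block of length $n_j$ has at most $N_j:=2^jn_j$ substrings of level
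  $j$.

  Let $\cM_J$ consist of the blocks of length $n_J$ in which each $u$
  with $|u|\le 1/\eps$ has relative frequency within $\eps/2$ of
  $\nu(u)$. By the ergodic and Shannon--McMillan--Breiman theorems,
  $\#\cM_J\ge 2^{(h-\eps/2)n_J}$ for large $J$.

  \emph{Step 2: discarding blocks.} Suppose that a nonempty set
  $\cM_j\subset\X^{n_j}$ is determined by the variables $\xi(u)$ with
  $|u|\le 2^j$. Condition on these variables. Call a string $u$ of
  level $j$ \emph{common} if $R(u)\le 2^{\gamma 2^j}$ or if $u$ occurs
  in more than a fraction $2^{-\gamma 2^j}$ of the blocks of $\cM_j$.
  Otherwise call it \emph{rare}. There are at most
  \begin{align}
    \label{Common}
    (N_j+1)2^{\gamma 2^j}
  \end{align}
  common strings of level $j$. Each rare string is kept with
  probability at most $p_j$. Let $\cL_j$ consist of the blocks of
  $\cM_j$ that contain no kept rare string of level $j$. Let
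  $\cM_{j+1}$ consist of all concatenations of $n_{j+1}/n_j$ blocks
  from $\cL_j$.

  Put $\phi_j:=\#\cL_j/\#\cM_j$. As $p_j\le 1/2$, its conditional mean
  is at least
  \begin{align}
    (1-p_j)^{N_j}\ge f_j:=2^{-2p_jN_j}\ge 2^{-\gamma 2^j/4}.
  \end{align}
  Two blocks that share no rare string of level $j$ survive
  independently. Each block shares such a string with at most a
  fraction $N_j2^{-\gamma 2^j}$ of the blocks. This number therefore
  bounds the conditional variance of $\phi_j$. By Chebyshev's
  inequality, the conditional probability of $\phi_j<f_j/2$ is at most
  $4N_j2^{-\gamma 2^j/2}$, which is summable by (\ref{Lengths}).

  Thus, with probability tending to $1$ as $J\to\infty$, we have
  $\phi_j\ge f_j/2$ for all $j\ge J$. On this event, for large $J$ and
  all $j\ge J$,
  \begin{align}
    \frac{\log\#\cL_j}{n_j}
    \ge h-\frac{\eps}{2}-\sum_{i\ge J}\Big(2^{i+1}p_i+\frac{1}{n_i}\Big)
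    \ge h-\eps.
  \end{align}
  So almost surely the construction succeeds for some large $J$. Let
  $\mu$ be given by Lemma \ref{lemNested}. Its realizations are
  concatenations of blocks from $\cM_J$. Occurrences crossing their
  boundaries change the frequency of $u$ by at most $|u|/n_J$. Hence
  (\ref{Close}) holds.

  \emph{Step 3: the source is not covered.} The finitely many strings
  of length at most $2^J$ do not cover $\mu$. By (\ref{Lengths}) and
  (\ref{Common}), there are at most $2^{2\gamma k}$ common strings of
  each large length $k$. Since $2\gamma<h_\mu$, they do not cover
  $\mu$ by Lemma \ref{lemThin}.

  In a concatenation of blocks from $\cL_j$, each occurrence of a kept
  rare string of level $j$ crosses a block boundary. The positions in
  such occurrences have upper density at most $2^{j+2}/n_j$. By the
  ergodic theorem, this bounds the $\mu$-probability that position $0$
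  is one of them. The bounds are summable, so the kept rare strings do
  not cover $\mu$ either. By Lemma \ref{lemZeroOne}, neither does $W$.
\end{proof}

\subsection{A given source}
\label{secGiven}

A position lies in $k$ intervals of length $k$. For a source of
positive entropy rate that is independent of $W$, these give of order
$k$ independent chances to find a kept string. This accounts for the
extra logarithm below.
\begin{theorem}
  \label{theoGiven}
  Fix a source $\mu$ with $h_\mu>0$. If
  $\sum_r\rho(r)(\log r)/r=\infty$ then $S_A$ is almost surely adapted
  to $\mu$. Otherwise, it is almost surely not adapted to $\mu$.
\end{theorem}
\begin{proof}
  Suppose that the series converges and put $\gamma:=h_\mu/2$. The
  strings with $R(u)\le 2^{\gamma|u|}$ do not cover $\mu$ by Lemma
  \ref{lemThin}. For any fixed realization, the expected number of
  occurrences of other kept strings that contain position $0$ is at
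  most $\sum_kk\rho(2^{\gamma k})$. This is finite by
  (\ref{Condensation}). By Fubini's theorem and Lemma
  \ref{lemZeroOne}, almost surely $W$ does not cover $\mu$.

  Suppose that the series diverges. Fix a rational $\eta>h_\mu$ and
  $\delta\in(0,1)$ with $\delta\log m<h_\mu$. Consider the substrings
  \begin{align}
    \label{Windows}
    X_i^{i+k-1},\qquad -\delta k<i\le 0,
  \end{align}
  all of which contain position $0$. If two of them coincide, they
  have a period at most $\delta k$. At most $2m^{\delta k}$ strings of
  length $k$ have such a period. By Lemmas \ref{lemThin} and
  \ref{lemZeroOne}, the strings (\ref{Windows}) are thus distinct for
  all large $k$, $\mu$-a.s.

  By (\ref{Rank}), there is $K$ such that, with $\mu$-probability
  greater than $1/2$, we have $R(X_0^{k-1})\le 2^{\eta k}$ for all
  $k\ge K$. By the ergodic theorem, $\mu$-a.s.\ for all large $k$, at
  least $\delta k/2$ of the strings (\ref{Windows}) have rank at most
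  $2^{\eta k}$. Fix a realization with both properties. These strings
  are kept independently, and the sum of their probabilities over all
  large $k$ is infinite by (\ref{Condensation}). So almost surely
  infinitely many are kept. By Fubini's theorem, almost surely
  $D_\eta(S_A)$ covers $\mu$. Taking all rational $\eta>h_\mu$ and
  applying Theorem \ref{theoCriterion} completes the proof.
\end{proof}

\subsection{Some source}
\label{secSome}

Below the second threshold, there may still be sources assembled from
the kept strings themselves.
\begin{theorem}
  \label{theoSome}
  If $\sum_r\rho(r)/r^s=\infty$ for all $s<1$ then almost surely $S_A$
  is adapted to some source of positive entropy rate. Otherwise,
  almost surely it is adapted to no such source.
\end{theorem}
\begin{proof}
  Suppose that the series converges for some $s<1$. We may take $s>0$.
  Then $\sum_{r\le t}\rho(r)\le Ct^s$ for a constant $C$. By
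  monotonicity of $\rho$, any fixed set of at most $t$ strings has at
  most $Ct^s$ kept members in expectation. Fix $s'\in(s,1)$.

  Let $\pi$ be a stationary Markov measure of a finite order $d$ with
  positive rational transition probabilities, and let $\eta>0$ be
  rational. The set $T:=\{u:\pi(u)\ge 2^{-\eta|u|}\}$ has at most
  $2^{\eta k}$ strings of length $k$. By Markov's inequality and the
  Borel--Cantelli lemma, almost surely
  \begin{align}
    \#(W\cap T\cap\X^k)\le 2^{s'\eta k}\text{ for all large }k.
  \end{align}
  Fix $W$ such that this holds for each of the countably many pairs
  $(\pi,\eta)$.

  Given a source with $h_\mu>0$, choose $\eta$ with
  $s'\eta<h_\mu<\eta$. Conditional entropies of order $d$ tend to
  $h_\mu$, so we can choose $\pi$ with
  $\E_\mu[-\log\pi(X_0|X_{-d}^{-1})]<\eta$. By the ergodic theorem in
  both time directions, $X_i^j\in T$ for all but finitely many pairs
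  $i\le 0\le j$, $\mu$-a.s. So $W\setminus T$ does not cover $\mu$.
  Nor does $W\cap T$, by Lemma \ref{lemThin}. Hence $W$ does not cover
  $\mu$.

  Now suppose that the series diverges for all $s<1$. Then for all
  $\theta,\eps>0$ and $l\in\N$, we have
  \begin{align}
    \label{Often}
    \rho(2^{\theta k})\ge 2^{-\eps k}
    \text{ for infinitely many multiples $k$ of $l$}.
  \end{align}
  Indeed, otherwise monotonicity would give
  $\rho(r)=O(r^{-\eps/\theta})$.

  Fix $\delta>0$ and put $\eps_j:=2^{-j-2}$. We construct sets
  $\cL_j\subset\X^{n_j}$ whose rates $h_j:=n_j^{-1}\log\#\cL_j$ satisfy
  $h_j-\eps_j\le h_{j+1}\le h_j$. We start with $n_0:=1$ and
  $\cL_0:=\X$, so all rates will be at least $1/2$.

  Suppose that $\cL_j$ has been found by inspecting only strings of
  length at most $n_j$. Concatenate independent uniform elements of
  $\cL_j$ and shift the result by an independent uniform element of
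  $\{0,\ldots,n_j-1\}$. This defines a source of entropy rate $h_j$.
  The zero shift has positive probability. Hence, by (\ref{Rank}), for
  every large multiple $k$ of $n_j$, at least half of the $2^{h_jk}$
  concatenations of length $k$ have rank at most $2^{(h_j+\eps_j)k}$.
  Call these the candidates.

  By (\ref{Often}), we can choose an arbitrarily large such $k>n_j$
  with $\rho(2^{(h_j+\eps_j)k})\ge 2^{-\eps_jk/2}$. Put $n_{j+1}:=k$
  and let $\cL_{j+1}$ consist of the kept candidates. Conditionally on
  the earlier steps, $\#\cL_{j+1}$ is a sum of independent indicators
  with mean at least $2^{(h_j-\eps_j/2)k-1}$. If $k$ is large enough,
  Chebyshev's inequality gives $h_{j+1}\ge h_j-\eps_j$ with
  conditional probability at least $1-\delta\eps_j$.

  All steps succeed with probability at least $1-\delta$. In that
  case, Lemma \ref{lemNested} gives a source with
  $h_\mu\ge\lim_jh_j\ge 1/2$. For each $\eta>h_\mu$, we have
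  $\cL_j\subset D_\eta(S_A)$ for all large $j$, so $D_\eta(S_A)$
  covers $\mu$. By Theorem \ref{theoCriterion}, $S_A$ is adapted to
  $\mu$. Since $\delta$ was arbitrary, the claim follows.
\end{proof}

\section{Conclusion}
\label{secConclusion}

A universal rank list can lose almost all of its entries at random and
remain universal. For $\rho(r)=(\log 2r)^{-\alpha}$, universality
survives almost surely exactly when $\alpha\le 1$, so a random set of
ranks as sparse as the primes is enough. For $1<\alpha\le 2$, the
thinned list is almost surely adapted to any given source of positive
entropy rate, yet it fails on sources arbitrarily close to that one.
For $\alpha>2$, it almost surely fails on any given such source, but
it is still adapted to some. For $\rho(r)=r^{-\alpha}$ with
$\alpha>0$, it is almost surely adapted to none of them. These
thresholds do not depend on the alphabet size, the proper code, or the
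universal distribution.

Two questions remain open. Our results concern limits, and they do not
say how thinning affects the speed of convergence to the entropy rate.
They also rely on independence. It would be interesting to know how
much independence a hash function must provide for Theorem
\ref{theoUniversal} to stay true.

\appendix

\section{Nested block families}
\label{secNested}

A subshift is a nonempty closed shift-invariant subset of
$\X^{\mathbb{Z}}$. If its sequences contain $b_k$ distinct substrings
of length $k$, its topological entropy is
$\lim_kk^{-1}\log b_k=\inf_kk^{-1}\log b_k$. Every subshift carries a
source whose entropy rate equals this number
\cite[Chapter 8]{Walters}.

\begin{proof}[Proof of Lemma \ref{lemNested}]
  Put $\theta:=\inf_jn_j^{-1}\log\#\cL_j$. Let $Y_j$ consist of all
  shifts of doubly infinite concatenations of strings from $\cL_j$.
  These sets form a decreasing sequence of subshifts of topological
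  entropy at least $\theta$. So each of them has at least
  $2^{\theta k}$ substrings of each length $k$. For a fixed $k$, these
  finite sets of substrings decrease and hence stabilize. By
  compactness, each string in the limiting set occurs in
  $Y:=\bigcap_jY_j$. Thus $Y$ has topological entropy at least
  $\theta$, and a source of maximal entropy rate on $Y$ has the
  required properties.
\end{proof}

\end{document}
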